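\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Co}{\operatorname{Co}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{The $H$-property beyond Line Graphons:\\ Complexity of the Borderline Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graphon has the $H$-property if the nodes of a graph sampled from it can be covered by disjoint cycles with probability tending to one. For a step-graphon $W$ with connected skeleton graph, this probability always has a limit $p(W)$. Belabbas, Chen and Ba\c{s}ar treated line graphons by explicit calculation and found a borderline example with $p(W)=1/2$. Gao and Chen later expressed every borderline limit as a Gaussian integral. We study how far explicit calculation can be taken. First, the value $1/2$ is a complexity threshold: for a fixed rational $\theta\in(0,1]$ and a partition written in binary, deciding whether $p(W)\ge\theta$ takes polynomial time if $\theta\ge 1/2$, and is \#P-hard if $\theta<1/2$. Second, let $W$ have $q$ equal steps and a skeleton graph which, self-loops aside, lies in a fixed class closed under topological minors. Computing $p(W)$ to within $2^{-b}$ takes time polynomial in $q$ and $b$ if the class has bounded treewidth, and is \#P-hard otherwise. Finally, we identify the smallest positive value of $p(W)$ for $q$ equal steps, which is $q^{-q/4}e^{O(q)}$.
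\end{abstract}

\section{Introduction}\label{sec:intro}

A graphon~\cite{LS} can serve as a stochastic model for a large network whose topology is uncertain. One then asks how likely a sampled topology is to sustain a given system property. For structural stability~\cite{B13} and ensemble controllability~\cite{C21}, the central requirement is a Hamiltonian decomposition, that is, a cover of the nodes by disjoint cycles. We write $p(W)$ for the limiting probability that a sample from the graphon $W$ has one.

For step-graphons, Belabbas, Chen and Ba\c{s}ar~\cite{BCB21} gave necessary conditions for $p(W)=1$. In~\cite{line}, they showed these conditions to be essentially sufficient for line graphons, where the question reduces to the signs of alternating sums. They also exhibited a line graphon with $p(W)=1/2$. Belabbas and Chen~\cite{BC} extended the sufficiency to all step-graphons. Gao and Chen~\cite{GC} proved that, in the remaining borderline case, $p(W)$ is the Gaussian measure of a polyhedral cone and is at most $1/2$. Rates of convergence were obtained in~\cite{GHC}, and directed models were studied in~\cite{C25,B26}. Linear programming therefore tells whether $p(W)$ is zero, one, or in between. The values below $1/2$ in the examples of~\cite{GC}, however, were estimated by simulation. To our knowledge, neither an algorithm for computing such values to high precision in polynomial time nor a lower bound was known.

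We show that the calculations of~\cite{line} can be extended up to two sharp boundaries, and no further unless \#P-hard problems are solvable in polynomial time. Skeleton graphs are assumed connected throughout. The first boundary concerns the skeleton graph. For $q$ equal steps, $p(W)$ can be computed to within $2^{-b}$ in time polynomial in $q$ and $b$ when the line is replaced by a graph of bounded treewidth, or even of bounded clique-width (Theorem~\ref{thm:alg}). The same task is \#P-hard for planar graphs of maximum degree three with self-loops (Theorem~\ref{thm:hard}). Together these results classify all classes closed under topological minors (Corollary~\ref{cor:dich}).

The second boundary is the value $1/2$ itself. For partitions written in binary, one can decide in polynomial time whether $p(W)\ge1/2$, but the question is \#P-hard for every fixed rational threshold in $(0,1/2)$ (Theorem~\ref{thm:threshold}). We also prove a sharp lower bound on the positive values of $p(W)$ for $q$ equal steps (Theorem~\ref{thm:extremal}). Our hardness results concern high precision and exact comparison. They do not rule out randomized approximation, which is possible, as noted at the end of Subsection~\ref{ssec:threshold}.

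The closest results in complexity theory concern volumes. Computing the volume of a polytope is \#P-hard~\cite{DF}, as is computing mixed volumes~\cite{DGH}, while some polytopes of series-parallel graphs are tractable~\cite{Lee}. Series expansions for Gaussian measures of cones are discussed in~\cite{FZ}. Hardness for general cones follows from the theorem of Brightwell and Winkler~\cite{BW} on linear extensions. Their cones have the edge vectors of a graph as \emph{normals}, whereas ours have them as \emph{generators}, and we use a different reduction. It combines Minkowski sums of coordinate simplices, studied by Postnikov~\cite{Pos}, with Valiant's interpolation method~\cite{Val}. Our algorithm combines the classical computation of volumes from lattice-point counts (see, e.g.,~\cite{BP}) with dynamic programming over clique-width expressions~\cite{CMR}.

Section~\ref{sec:H} recalls the sampling model. Section~\ref{sec:objects} states the known formula for $p(W)$ and derives two tools from it. Section~\ref{sec:main} contains the results and their proofs, and Section~\ref{sec:concl} concludes.

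\section{The $H$-property and the limiting probability}\label{sec:H}

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$.

\medskip\noindent
{\bf Sampling procedure:} To obtain $G_n\sim W$, give each of $n$ nodes an independent uniform coordinate in $[0,1]$. Then join each pair of distinct nodes independently, with probability $W(s,t)$ if their coordinates are $s$ and $t$.

\medskip\noindent
{\bf $H$-property:} Let $\vec G_n$ be the directed graph that contains both orientations of each edge of $G_n$. A \emph{Hamiltonian decomposition} of $\vec G_n$ is a family of node-disjoint directed cycles covering all nodes. Cycles of length two are allowed.

\begin{definition}[Limiting probability]
Whenever the limit exists, we set
$$p(W):=\lim_{n\to\infty}\bP(\vec G_n\text{ has a Hamiltonian decomposition}).$$
The {\bf $H$-property} of~\cite{BCB21} is the statement $p(W)=1$.
\end{definition}

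By \emph{evaluating} $p(W)$, we mean producing a rational number within $2^{-b}$ of it, where $b$ is part of the input and is written in unary. Hardness always refers to polynomial-time Turing reductions. The symbols $g,g_1,g_2,\ldots$ denote independent standard Gaussian variables, $e_i$ is a standard basis vector, $\one$ is the all-ones vector, and $x_+:=\max(x,0)$.

\section{Step-graphons and associated cones}\label{sec:objects}

\subsection{Step-graphons}

We use the terminology of~\cite{BCB21,line}.

\begin{definition}[Step-graphon, concentration vector, skeleton graph]
A graphon $W$ is a {\bf step-graphon} with partition $0=\sigma_0<\cdots<\sigma_q=1$ if it takes a constant value $W_{ij}$ on each set $[\sigma_{i-1},\sigma_i)\times[\sigma_{j-1},\sigma_j)$. Its {\bf concentration vector} has entries $x_i^*=\sigma_i-\sigma_{i-1}$. Its {\bf skeleton graph} $S=(U,F)$ has nodes $u_1,\ldots,u_q$ and an edge $(u_i,u_j)$, possibly a self-loop, whenever $W_{ij}>0$.
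\end{definition}

We always assume that $S$ is connected. We say that $W$ has \emph{equal steps} if $x^*=\one/q$. Any positive multiple $w$ of $x^*$ is called a vector of \emph{weights}. A \emph{line graphon} is one whose skeleton graph is a path with a self-loop at one end.

For an edge $f=(u_i,u_j)$, put $z_f:=e_i+e_j\in\R^q$, so that a self-loop gives $2e_i$. The \emph{edge cone} is $\Co(S):=\cone\{z_f\mid f\in F\}$, and the \emph{edge polytope} $\cX(S)$ is its intersection with the standard simplex. Self-loops count as odd cycles. The vectors $z_f$ of a connected graph span the whole space if the graph has an odd cycle. Otherwise they span the hyperplane on which the two sides of the bipartition have equal coordinate sums~\cite{OH}.

\subsection{Conditions for the $H$-property}

The following conditions are numbered as in~\cite{line}.

\medskip
\noindent{\bf Condition 1:} $S$ contains an odd cycle.

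\noindent{\bf Condition 2A:} $x^*\in\cX(S)$.

\noindent{\bf Condition 2B:} $x^*$ lies in the relative interior of $\cX(S)$.
\medskip

We call $W$ \emph{admissible} if Conditions~1 and~2A hold. For rational $x^*$, all three conditions can be tested in polynomial time, the last two by linear programming. We rely on the following known result.

\begin{theorem}[\cite{BCB21,BC,GC}]\label{thm:known}
If $W$ is not admissible, then $p(W)=0$. If Conditions~1 and~2B hold, then $p(W)=1$. In the remaining case, let $\nu_1,\ldots,\nu_l$ be the inward normals of the facets of $\Co(S)$ that contain $x^*$, and let $\omega\sim N(x^*,\operatorname{diag}(x^*)-x^*x^{*\top})$. Then
$$p(W)=\bP(\nu_i^\top\omega>0\text{ for all }i)\le 1/2,$$
with equality if and only if $l=1$.
\end{theorem}

In particular, $p(W)$ depends only on $S$ and $w$. We specify a step-graphon by these data, taking $W=1$ on its support.

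\subsection{The tangent cone and the deficiency}

Let $W$ be admissible, and write $x^*=\sum_{f\in F^*}c_fz_f$ with $F^*\subseteq F$ and all $c_f>0$. The tangent cone of $\Co(S)$ at $x^*$ is the full-dimensional cone
\begin{equation}\label{eq:T}
T:=\Co(S)+\R x^*=\Co(S)+\spn\{z_f\mid f\in F^*\}.
\end{equation}
The second equality holds because $-c_fz_f=\sum_{f'\in F^*\setminus\{f\}}c_{f'}z_{f'}-x^*$ for $f\in F^*$. The cone $T$ is $\R^q$ under Condition~2B, and is otherwise defined by the inequalities $\nu_i^\top v\ge0$.

If $\xi\sim N(0,\operatorname{diag}(x^*))$, then $x^*+\xi-(\one^\top\xi)x^*$ has the law of $\omega$. Since $\nu_i^\top x^*=0$ and $T$ is invariant under positive scaling, Theorem~\ref{thm:known} gives
\begin{equation}\label{eq:p}
p(W)=\bP(\xi\in T),\qquad \xi\sim N(0,\operatorname{diag}(w)),
\end{equation}
for any vector of weights $w$. Moreover, if $Y$ is a linear map whose kernel is contained in $\spn\{z_f\mid f\in F^*\}$, then $T=Y^{-1}(YT)$, and hence
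\begin{equation}\label{eq:Y}
p(W)=\bP(Y\xi\in YT).
\end{equation}

\begin{definition}[Blocks]
A {\bf block decomposition} is a family of node-disjoint subgraphs of $S$ that cover $U$, such that $w$ is constant on each of them. Each block must be a {\bf pair} (an edge between two distinct nodes), an even cycle, or an odd cycle.
\end{definition}

\begin{lemma}\label{lem:contract}
Suppose that $W$ satisfies Condition~1 and has a block decomposition. Let $B_1,\ldots,B_m$ be its pairs and even cycles, with bipartitions $B_i^+\cup B_i^-$. Define $Y:\R^q\to\R^m$ by
$$(Yv)_i:=\sum_{u\in B_i^+}v_u-\sum_{u\in B_i^-}v_u.$$
Then $W$ is admissible and $p(W)=\bP(Y\xi\in\cone\{Yz_f\mid f\in F\})$. The entries of $Y\xi$ are independent, and the variance of the $i$th is the total weight of $B_i$.
\end{lemma}

\begin{proof}
The edge vectors of a block sum to a positive multiple of its indicator vector. Thus Condition~2A holds, with $F^*$ the set of edges of the blocks. The span of the corresponding vectors is exactly $\ker Y$, so~\eqref{eq:T} and~\eqref{eq:Y} give the formula. The last statement holds because the blocks are disjoint.
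\end{proof}

We next measure how far a vector is from $T$. Call $h\in\R^q$ a \emph{cover} of $S$ if $h^\top z_f\ge0$ for all $f\in F$. Let $\mathcal N$ be the set of covers $h\in\{-1,0,1\}^q$ with $h^\top x^*=0$. Note that $0\in\mathcal N$.

\begin{definition}[Deficiency]
The {\bf deficiency} of $v\in\R^q$ is $\delta(v):=\max_{h\in\mathcal N}(-h^\top v)$.
\end{definition}

The next lemma rests on the half-integrality of fractional vertex covers~\cite{NT}.

\begin{lemma}\label{lem:def}
If $W$ is admissible, then $\delta(v)=\min\{\one^\top a\mid a\ge0,\ v-a\in T\}$. In particular, $v\in T$ if and only if $\delta(v)=0$.
\end{lemma}

\begin{proof}
The dual cone $T^*$ consists of the covers with $h^\top x^*=0$. The dual of the stated linear program maximizes $-h^\top v$ over $h\in T^*$ with $h\ge-\one$. Every $h\in T^*$ satisfies $h^\top z_f=0$ for $f\in F^*$, and every node meets an edge of $F^*$. Hence $h\ge-\one$ implies $h\le\one$. The dual feasible set is therefore the nonempty face $h^\top x^*=0$ of the polytope of covers in $[-1,1]^q$, and strong duality applies.

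It remains to see that the vertices of that polytope lie in $\{-1,0,1\}^q$. If $h$ has entries outside $\{-1,0,1\}$, multiply all of these entries by $1+\epsilon$, or all by $1-\epsilon$. Tight constraints remain tight, so both vectors are feasible for small $\epsilon$, and $h$ is not a vertex.
\end{proof}

\section{The limiting probability beyond line graphons}\label{sec:main}

Self-loops are ignored when we speak of the treewidth, clique-width, planarity or degrees of $S$, or of its membership in a class of graphs.

\subsection{Skeleton graphs of bounded width}\label{ssec:alg}

A graph has \emph{clique-width} at most $k$ if it can be built, using $k$ node labels, by four operations: creating a labelled node, taking a disjoint union, changing all labels $i$ to $j$, and adding all edges between the nodes of two distinct labels. Bounded treewidth implies bounded clique-width~\cite{CO}. For fixed $k$, given a graph of clique-width at most $k$, one can find in polynomial time such a construction with a number $\kappa$ of labels that depends only on $k$~\cite{OS}.

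\begin{theorem}\label{thm:alg}
Fix $k$. Let $W$ be a step-graphon whose skeleton graph is connected and has clique-width at most $k$, and whose partition points are multiples of $1/D$, with $D$ a positive integer. Then $p(W)$ can be computed deterministically to within $2^{-b}$ in time polynomial in $D$ and $b$.
\end{theorem}

We may assume that $W$ is admissible. Refining the partition into $D$ equal steps replaces each node of $S$ by an independent set or by a clique with self-loops. Each of these can be built with two labels and then given a single label, so the clique-width stays at most $\max(k,2)$. For the rest of this subsection, we thus assume that $W$ is admissible with $q=D$ equal steps. Put
$$K:=T\cap[-2,2]^q.$$
The proof of Theorem~\ref{thm:alg} recovers~\eqref{eq:p} from the integer points in polynomially many dilates of $K$. We need two lemmas.

\begin{lemma}\label{lem:lattice}
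The vertices of $K$ are integer points.
\end{lemma}

\begin{proof}
Take a variable $c_{ij}$ for every ordered pair $(i,j)$ with $(u_i,u_j)\in F$. Let $P$ be the polyhedron on which all row and column sums of $c$ lie in $[-1,1]$, and $c_{ij}\ge0$ whenever $(u_i,u_j)\notin F^*$. Row and column sums are given by the incidence matrix of a bipartite graph. The constraints are therefore totally unimodular, and $P$ is the convex hull of its integer points~\cite[Chapter~19]{Sch}.

The map $c\mapsto\sum_{i,j}c_{ij}(e_i+e_j)$ adds the row sums to the column sums. By~\eqref{eq:T}, it sends $P$ into $K$. Conversely, let $v=\sum_f\gamma_fz_f\in K$ with $\gamma_f\ge0$ outside $F^*$. Put $c_{ij}=c_{ji}=\gamma_f/2$ if $f=(u_i,u_j)$ with $i\ne j$, and $c_{ii}=\gamma_f$ if $f$ is a self-loop at $u_i$. The $i$th row and column sums both equal $v_i/2$, so $c\in P$ and $c$ maps to $v$. Thus $K$ is the image of $P$, and hence a convex hull of integer points.
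\end{proof}

\begin{lemma}\label{lem:count}
For an integer $t\ge1$, the numbers of points $v\in tK\cap\Z^q$ with each given value of $\|v\|^2$ can be computed in time polynomial in $q$ and $t$.
\end{lemma}

\begin{proof}
In this proof, covers take values in $\{-1,0,1\}$. Let $v\in\{-2t,\ldots,2t\}^q$ and $\tilde v:=v+2tq\one$. By Condition~2A, $h^\top\one$ is a nonnegative integer for every cover $h$. If it is positive, then $h^\top\tilde v\ge0$. If it is zero, then $h\in\mathcal N$ and $h^\top\tilde v=h^\top v$. Lemma~\ref{lem:def} thus gives
\begin{equation}\label{eq:member}
v\in tK\iff h^\top\tilde v\ge0\text{ for every cover }h\text{ of }S.
\end{equation}

Fix a construction of $S$ with $\kappa$ labels, in which each node is created together with its self-loop, if it has one. Let $S'$ be a labelled graph occurring in the construction. To the restriction of $v$ to $S'$, assign the table
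$$\tau(c):=\min\Big\{\sum_{u\in S'}h_u\tilde v_u\ \Big|\ h\text{ is a cover of }S',\ h_u\ge c_{\mathrm{label}(u)}\text{ for all }u\Big\},$$
indexed by $c\in\{-1,0,1\}^\kappa$. The choice $h=\one$ is always feasible. The entries are integers of absolute value at most $4tq^2$, so there are at most $(8tq^2+1)^{3^\kappa}$ possible tables.

The table of a single node is computed directly. For the other operations, the new table is determined by the old ones, as follows.
\begin{itemize}
\item A disjoint union adds the two tables.
\item After label $i$ is changed to $j$, the entry at $c$ is the old entry at the vector obtained by replacing $c_i$ with $c_j$.
\item The edges between labels $i$ and $j$ require that, for some $a\in\{-1,0,1\}$, we have $h\ge a$ on label $i$ and $h\ge-a$ on label $j$. The new entry at $c$ is thus the minimum over $a$ of the old entries with $c_i,c_j$ replaced by $\max(c_i,a),\max(c_j,-a)$.
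\end{itemize}
For each $S'$, we store the number of restrictions of $v$ having each possible table and squared norm. There are polynomially many such counts, each at most $(4t+1)^q$. They are updated by a convolution at a disjoint union and by summation at the last two operations. By~\eqref{eq:member}, the points of $tK$ are those whose final table satisfies $\tau(-\one)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We use the weighted form of Ehrhart's theorem~\cite{BV}. If $K\subset\R^q$ is a full-dimensional polytope with integer vertices and $\varphi$ is a homogeneous polynomial of degree $d$, then $\sum_{v\in tK\cap\Z^q}\varphi(v)$ is a polynomial of degree at most $q+d$ in the positive integer $t$. Its coefficient of $t^{q+d}$ is $\int_K\varphi$.

By Lemmas~\ref{lem:lattice} and~\ref{lem:count}, interpolation at $t=1,\ldots,q+2j+1$ therefore yields the rational number $\int_K\|v\|^{2j}dv$ exactly, in time polynomial in $q$ and $j$.

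Let $R:=q+b+2$ and $J:=12qR^2$, and take $w=\one$ in~\eqref{eq:p}. The Gaussian tail bound gives
$$0\le p(W)-\bP(\xi\in RK)\le2qe^{-2R^2}\le2^{-b-2}.$$
On $RK$ we have $\|v\|^2/2\le2qR^2$. The first $J$ terms of the exponential series thus approximate $e^{-\|v\|^2/2}$ to within $(2qR^2)^J/J!\le(e/6)^J\le2^{-J}$. Consequently,
$$\Big|\bP(\xi\in RK)-(2\pi)^{-q/2}\sum_{j<J}\frac{(-1)^jR^{q+2j}}{2^jj!}\int_K\|v\|^{2j}dv\Big|\le(4R)^q2^{-J}\le2^{-b-2}.$$
The sum is computed exactly, and its product with $(2\pi)^{-q/2}$ is computed to within $2^{-b-1}$, both in polynomial time.
\end{proof}

\subsection{Planar skeleton graphs}\label{ssec:hard}

The skeleton graph of a line graphon has maximum degree at most two. Degree three is already enough for hardness.

\begin{theorem}\label{thm:hard}
Evaluating $p(W)$ is \#P-hard, even for admissible step-graphons with equal steps whose skeleton graphs, after deletion of self-loops, are planar and bipartite with maximum degree three.
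\end{theorem}

We reduce from counting all matchings, not necessarily perfect, of a planar graph. This problem is \#P-hard~\cite{Jer,Vad}. The count is multiplicative over components, so let $\Gamma$ be a connected planar graph on $\{1,\ldots,k\}$, with $k\ge2$.

For positive integers $r$ and $s$, let $I_1,\ldots,I_N$ be a list of subsets of $\{1,\ldots,k\}$ consisting of $r$ copies of each singleton and $s$ copies of each edge of $\Gamma$. For an integer $\ell\ge N$, we build a skeleton graph as follows.
\begin{enumerate}
\item For each node $i$ of $\Gamma$, take a cycle of length $2\ell$ with bipartition $B_i^+\cup B_i^-$.
\item For each $j\le N$, take a pair $(a_j^+,a_j^-)$ and put a self-loop at $a_j^+$.
\item For each $j$ and each $i\in I_j$, join $a_j^+$ to a node of $B_i^+$, using no node of $B_i^+$ twice.
\end{enumerate}
This graph is connected. Without its self-loops, it is bipartite and has maximum degree three. To make it planar, draw $\Gamma$ in the plane, replace each edge by $s$ parallel paths of length two, and add $r$ pendant edges at each node of $\Gamma$. The new nodes are the $a_j^+$. Then attach the leaves $a_j^-$ and replace each node of $\Gamma$ by a small cycle, keeping the cyclic order of the incident edges.

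Let $W_{r,s,\ell}$ be the graphon with this skeleton graph and equal steps. Put $\Delta_I:=\conv(\{0\}\cup\{e_i\mid i\in I\})\subset\R^k$, and define
$$\Psi_{r,s}(\lambda):=\E\int_{M}e^{-\lambda\|y\|^2/2}dy\quad(\lambda\ge0),\qquad\text{where }M:=\sum_{j=1}^N|g_j|\,\Delta_{I_j}$$
is a random Minkowski sum. The next three lemmas lead from $p(W_{r,s,\ell})$ to the matchings of $\Gamma$.

\begin{lemma}\label{lem:psi}
We have $p(W_{r,s,\ell})=2^{-N}(2\pi\ell)^{-k/2}\,\Psi_{r,s}(1/\ell)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:contract} to the $N$ pairs and the $k$ cycles, with $w=\one/2$. Write $Y\xi=(t,y)$, so that $t\in\R^N$ and $y\in\R^k$ have independent entries of variances $1$ and $\ell$, respectively. The nonzero vectors $Yz_f$ are $(2e_j,0)$ and $(e_j,e_i)$ with $i\in I_j$. The cone that they generate is
$$\Big\{(t,y)\ \Big|\ t\ge0,\ y\in\sum_jt_j\Delta_{I_j}\Big\}.$$
The event $t\ge0$ has probability $2^{-N}$, and given this event $t$ has the law of $(|g_j|)_{j\le N}$. Integrating the density of $y$ gives the formula.
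\end{proof}

Polynomially large $\ell$ brings $1/\ell$ only polynomially close to zero. Extrapolation nevertheless recovers $\Psi_{r,s}(0)$ with exponentially small error.

\begin{lemma}\label{lem:extrap}
For every integer $d\ge(78N^2)^2$,
$$\Big|\Psi_{r,s}(0)-\sum_{i=1}^d\Psi_{r,s}\Big(\frac1{Ni}\Big)\prod_{\substack{1\le j\le d\\ j\ne i}}\frac{i}{i-j}\Big|\le2^{-d}.$$
\end{lemma}

\begin{proof}
Let $L:=\sum_j|g_j|$. Then $\vol M\le L^k$, and $\|y\|\le L$ on $M$. For a positive integer $a$, we have $\E L^a\le N^a\E|g|^a\le N^aa^{a/2}$. Since $d\ge N\ge k$, differentiation under the integral gives, for all $\lambda\ge0$,
$$|\Psi_{r,s}^{(d)}(\lambda)|\le\E L^{k+2d}\le N^{3d}(3d)^{3d/2}.$$
The sum in the statement is the value at $0$ of the Lagrange interpolant of $\Psi_{r,s}$ at the points $1/(Ni)$, $1\le i\le d$. By the remainder formula and $d!\ge(d/e)^d$, the error is at most
\[
\frac{N^{3d}(3d)^{3d/2}}{d!}\prod_{i=1}^d\frac1{Ni}\le\Big(\frac{3^{3/2}e^2N^2}{\sqrt d}\Big)^d\le\Big(\frac{39N^2}{\sqrt d}\Big)^d\le2^{-d}.\qedhere
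\]
\end{proof}

\begin{lemma}\label{lem:match}
Let $\mu:=\E|g|=\sqrt{2/\pi}$, and let $m_j$ be the number of matchings of $\Gamma$ with $j$ edges. Then $\Psi_{r,s}(0)$ is a polynomial in $(r,s)$ of total degree at most $k$. For $0\le j\le k/2$, its coefficient of $r^{k-2j}s^j$ is
\begin{equation}\label{eq:coef}
m_j\,\mu^{k-2j}\Big(\frac{1-\mu^2}{2}\Big)^j.
\end{equation}
\end{lemma}

\begin{proof}
Collecting equal summands, we have
$$\Psi_{r,s}(0)=\E\vol\Big(\sum_{i=1}^k\alpha_i\Delta_{\{i\}}+\sum_{I\in E(\Gamma)}\beta_I\Delta_I\Big).$$
Here the coefficients are independent, each $\alpha_i$ is a sum of $r$ independent copies of $|g|$, and each $\beta_I$ is a sum of $s$ such copies.

By Minkowski's theorem, the volume of a nonnegative combination of convex bodies in $\R^k$ is a homogeneous polynomial of degree $k$ in the coefficients. Its degree in each coefficient is at most the dimension of the corresponding body~\cite[Section~5.1]{Schn}. A monomial of our volume thus contains $n_0$ of the $\alpha_i$ to the first power, $n_1$ of the $\beta_I$ to the first power, and $n_2$ of the $\beta_I$ squared, with $n_0+n_1+2n_2=k$. Its expectation is
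$$(r\mu)^{n_0}(s\mu)^{n_1}\big(s(1-\mu^2)+s^2\mu^2\big)^{n_2}.$$
This proves the first assertion. The term $r^{k-2j}s^j$ can occur only if $n_0=k-2j$ and $n_1+n_2\le j$. Then $n_1+2n_2=2j$, which forces $n_1=0$ and $n_2=j$. In that case the term has coefficient $\mu^{k-2j}(1-\mu^2)^j$.

Such a monomial selects $j$ edges and $k-2j$ singletons. To find its coefficient in the volume, set all other variables to zero. If the selected sets miss a node, the Minkowski sum lies in a coordinate hyperplane and the coefficient is zero. Otherwise they partition $\{1,\ldots,k\}$, the sum is a product of $j$ right triangles and $k-2j$ segments, and the coefficient is $2^{-j}$. These partitions correspond bijectively to the matchings with $j$ edges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose that we have an oracle for evaluating $p(W_{r,s,\ell})$, and let $1\le r,s\le k+1$. Then $N$ is polynomial in $k$. Lemma~\ref{lem:extrap} only uses $\ell\le Nd$, so the graphons involved have size polynomial in $k$ and $d$. Its coefficients have absolute value at most $d^d$, and the conversion factor in Lemma~\ref{lem:psi} is at most $2^N(2\pi Nd)^{k/2}$. Both have polynomially many digits. Hence we can compute $\Psi_{r,s}(0)$ to within $2^{-b}$ in time polynomial in $k$ and $b$.

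Interpolation on the grid $\{1,\ldots,k+1\}^2$ now gives the coefficients~\eqref{eq:coef}, and multiplies the error by at most $2^{\mathrm{poly}(k)}$. The factor multiplying $m_j$ in~\eqref{eq:coef} is explicit and is at least $3^{-k}$. A polynomially large $b$ therefore determines every integer $m_j$, and with them the number of matchings of $\Gamma$.
\end{proof}

\begin{corollary}\label{cor:dich}
Let $\mathcal C$ be a class of graphs closed under topological minors. For step-graphons with equal steps and connected skeleton graph in $\mathcal C$, evaluating $p(W)$ takes polynomial time if $\mathcal C$ has bounded treewidth, and is \#P-hard otherwise.
\end{corollary}

\begin{proof}
The first case follows from Theorem~\ref{thm:alg}. In the second case, every planar graph is a minor of a member of $\mathcal C$~\cite{RS}. A minor of maximum degree at most three is a topological minor~\cite[Section~1.7]{Die}. Thus $\mathcal C$ contains all the skeleton graphs in Theorem~\ref{thm:hard}.
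\end{proof}

\subsection{When can the limit be compared with a threshold?}\label{ssec:threshold}

The graphons $W_{r,s,\ell}$ have exponentially small limiting probabilities. One might therefore hope that it is easy to decide whether $p(W)$ reaches a fixed level, such as $0.49$. We show that the value $1/2$ found in~\cite{line} is the smallest positive level for which this question avoids \#P-hardness.

\begin{theorem}\label{thm:threshold}
Fix a rational $\theta\in(0,1]$. Consider the problem of deciding whether $p(W)\ge\theta$, given a connected skeleton graph and a rational partition written in binary. It can be solved in polynomial time if $\theta\ge1/2$, and it is \#P-hard if $\theta<1/2$.
\end{theorem}

To prove hardness, we attach six nodes to an admissible graphon $W_0$ with $q$ equal steps. Let $S_0$ be its skeleton graph, with all weights equal to one, and let $T_0$ and $\delta$ be its tangent cone and deficiency. For rationals $\epsilon,\eta\in(0,1]$ and $\rho\ne0$, define $W^{\epsilon,\eta,\rho}$ as follows.
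\begin{enumerate}
\item Add three pairs $(a_i^+,a_i^-)$. The two nodes of a pair have equal weights, and the total weights of the pairs are $\epsilon^2$, $\eta^{-2}$ and $\rho^2\eta^{-2}$, respectively.
\item Join $a_1^+$ to every node of $S_0$, join $a_2^+$ to $a_1^-$, and put self-loops at $a_1^+$ and $a_2^+$.
\item Join $a_3^+$ to $a_2^-$ if $\rho>0$, and to $a_2^+$ if $\rho<0$.
\end{enumerate}
The third pair serves to tune the limiting probability to $\theta$, the second makes it depend almost linearly on the deficiency, and the first detects the event that the deficiency is zero.

Let $\xi$ be a standard Gaussian vector in $\R^q$, independent of $g_1,g_2,g_3$. Put
$$X_\epsilon:=(\delta(\xi)-\epsilon g_1)_+,$$
and let $\Phi$ be the standard Gaussian distribution function.

\begin{lemma}\label{lem:attach}
We have $p(W^{\epsilon,\eta,\rho})=\E\big[\mathbf 1_{\{g_3\ge0\}}\,\Phi(\rho g_3-\eta X_\epsilon)\big]$.
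\end{lemma}

\begin{proof}
The new graphon is admissible, and we may take for $F^*$ the three pairs together with the corresponding set for $W_0$. Let $Y$ keep the coordinates $v\in\R^q$ of $S_0$ and replace those of the $i$th pair by their difference $y_i$, taken as $a_i^+$ minus $a_i^-$. Then~\eqref{eq:Y} applies. Write $d_1,d_2,d_3$ for the new basis vectors. The cone $YT$ is the sum of $T_0$ and the cone generated by
$$e_u+d_1\ \ (u\in S_0),\qquad d_1,\qquad d_2,\qquad d_2-d_1,\qquad d_3-\sgn(\rho)d_2.$$
The coefficient of the last generator must be $y_3$. Hence $(v,y)\in YT$ if and only if $y_3\ge0$ and there are a vector $a\ge0$ and a number $\gamma\ge0$ with
$$v-a\in T_0,\qquad y_1+\gamma\ge\one^\top a,\qquad y_2+\sgn(\rho)y_3\ge\gamma.$$
By Lemma~\ref{lem:def}, such $a$ and $\gamma$ exist if and only if $y_2+\sgn(\rho)y_3\ge(\delta(v)-y_1)_+$. The Gaussian vector in~\eqref{eq:Y} has the law of $(\xi,\epsilon g_1,g_2/\eta,|\rho|g_3/\eta)$. Thus
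$$p(W^{\epsilon,\eta,\rho})=\bP(g_3\ge0,\ g_2+\rho g_3\ge\eta X_\epsilon),$$
and integrating out $g_2$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:atom}
For every $\epsilon>0$,
$$0\le\E X_\epsilon-\E\delta(\xi)-\frac{\epsilon\,p(W_0)}{\sqrt{2\pi}}\le3^q\epsilon^2.$$
\end{lemma}

\begin{proof}
Since $x_+=x+(-x)_+$, we have $\E X_\epsilon=\E\delta(\xi)+\E(\epsilon g_1-\delta(\xi))_+$. The event $\delta(\xi)=0$ has probability $p(W_0)$, and it contributes $\epsilon\,p(W_0)/\sqrt{2\pi}$ to the last expectation.

If $0<\delta(\xi)\le t$, then $-h^\top\xi\in(0,t]$ for some nonzero $h\in\mathcal N$. Each such variable is Gaussian with variance at least one, so $\bP(0<\delta(\xi)\le t)\le3^qt$. Conditioning on $g_1$, we see that the event $\delta(\xi)>0$ contributes at most $3^q\,\E(\epsilon g_1)^2=3^q\epsilon^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
We treat the two ranges of $\theta$ in turn.

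\smallskip\noindent
{\em Case 1: $\theta\ge1/2$.} If $\theta>1/2$, then by Theorem~\ref{thm:known} it suffices to test Conditions~1 and~2B. By the same theorem, $p(W)\ge1/2$ if and only if $W$ is admissible and $T$ is the whole space or a half-space. For admissible $W$, this means that $\dim(T\cap-T)\ge q-1$. The subspace $T\cap-T$ is a face of $T$, so by~\eqref{eq:T} it is spanned by those $z_f$ for which $-z_f\in T$. These are found by solving one linear program for each edge.

\smallskip\noindent
{\em Case 2: $\theta<1/2$.} We use an oracle for the decision problem to evaluate $p(W_0)$, which suffices by Theorem~\ref{thm:hard}. Implied constants below depend only on $\theta$.

Fix $\epsilon$ and $\eta$, and let $\Pi(\rho)$ be the expectation in Lemma~\ref{lem:attach}. It is defined for all real $\rho$ and is $1$-Lipschitz. Direct integration gives
\begin{align*}
A(\rho)&:=\E\big[\mathbf 1_{\{g\ge0\}}\Phi(\rho g)\big]=\frac14+\frac{\arctan\rho}{2\pi},\\
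B(\rho)&:=\E\big[\mathbf 1_{\{g\ge0\}}\Phi'(\rho g)\big]=\big(8\pi(1+\rho^2)\big)^{-1/2}.
\end{align*}
Since $X_\epsilon\le\|\xi\|_1+|g_1|$, we have $\E X_\epsilon^2\le(q+1)^2$. Since also $|\Phi''|\le1$ and $X_\epsilon$ is independent of $g_3$, Taylor's formula yields
\begin{equation}\label{eq:taylor}
\big|\Pi(\rho)-A(\rho)+\eta B(\rho)\,\E X_\epsilon\big|\le\eta^2(q+1)^2.
\end{equation}

The function $A$ increases from $0$ to $1/2$. Choose a positive integer $R$, depending only on $\theta$, with $A(-R)<\theta<A(2R)$. If $\eta q$ is below a suitable constant, then~\eqref{eq:taylor} gives $\Pi(-R)<\theta\le\Pi(2R)$. We bisect $[-R,2R]$, keeping $\Pi<\theta$ at the left endpoint and $\Pi\ge\theta$ at the right. No midpoint is zero, because $1/3$ is not a dyadic rational. By Lemma~\ref{lem:attach}, each step is thus one oracle query. After $O(\log(1/\eta))$ steps we obtain a rational $\rho\in[-R,2R]$ with $|\Pi(\rho)-\theta|\le\eta^2$. By~\eqref{eq:taylor},
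\begin{equation}\label{eq:EX}
\E X_\epsilon=\frac{A(\rho)-\theta}{\eta B(\rho)}+O(\eta q^2).
\end{equation}

Lemma~\ref{lem:atom} gives
$$p(W_0)=\sqrt{2\pi}\;\frac{\E X_{2\epsilon}-\E X_\epsilon}{\epsilon}+O(3^q\epsilon).$$
Computing both expectations by~\eqref{eq:EX}, with $\eta=\epsilon^2$, determines $p(W_0)$ up to an error $O((3^q+q^2)\epsilon)$. Take $\epsilon=2^{-b-2q-c}$, where $c$ is a large enough integer depending on $\theta$. Then $\eta q$ is as small as required and the error is below $2^{-b-1}$. All weights in the queries have $O(b+q)$ digits, and $A(\rho)$ and $B(\rho)$ can be computed to the required precision in polynomial time.
\end{proof}

Theorems~\ref{thm:hard} and~\ref{thm:threshold} leave room for approximation. By~\eqref{eq:p}, $p(W)$ is the fraction of the ellipsoid $\{v\mid\sum_iv_i^2/w_i\le1\}$ that lies in $T$, and membership in $T$ is a linear program. The randomized volume algorithm of Dyer, Frieze and Kannan~\cite{DFK} therefore estimates $p(W)$ to within a factor $1\pm\epsilon$ in time polynomial in the input and in $1/\epsilon$. It is polynomial dependence on $\log(1/\epsilon)$ that is \#P-hard.

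\subsection{How small can a positive limit be?}\label{ssec:extremal}

The example with $p(W)=1/2$ in~\cite{line} is the line graphon with two equal steps. We finish with two sharp bounds for $q$ equal steps, both of which reduce to that example when $q=2$. For $m\ge1$, put
$$\lambda_m:=\bP(g_2,\ldots,g_m\ge0,\ \ g_1\ge g_2+\cdots+g_m).$$

\begin{theorem}\label{thm:extremal}
Let $q\ge2$, and consider step-graphons with $q$ equal steps and connected skeleton graph.
\begin{enumerate}
\item The minimum of $p(W)$ over admissible $W$ is $\lambda_{\lfloor q/2\rfloor}=q^{-q/4}e^{O(q)}$.
\item If $q$ is even and $S$ is a tree with one self-loop, then $p(W)\le2^{-q}\binom{q}{q/2}$. The line graphon attains this bound.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $W$ is admissible. Condition~2A provides a doubly stochastic matrix supported on $S$, and Birkhoff's theorem then provides a permutation supported on $S$. Splitting its even cycles into pairs gives a block decomposition into $m\le q/2$ pairs and some odd cycles. If $m=0$, then $p(W)=1$, so assume that $m\ge1$.

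Call the vectors $\pm e_i$ and $\pm e_i\pm e_j$, $i\ne j$, of $\R^m$ \emph{roots}. Each nonzero $Yz_f$ is a positive multiple of a root. By Lemma~\ref{lem:contract}, $p(W)$ is thus the standard Gaussian measure of a cone $C$ generated by roots. These roots span $\R^m$ by Condition~1.

\smallskip\noindent
{\em Item 1.} Choose a basis among the generating roots, and let $A$ be the matrix with these columns. Then
\begin{equation}\label{eq:lower}
p(W)\ge\frac{|\det A|}{(2\pi)^{m/2}}\int_{\alpha\ge0}e^{-\|A\alpha\|^2/2}d\alpha.
\end{equation}
For the basis $e_1,e_1+e_2,\ldots,e_1+e_m$, the right-hand side equals $\lambda_m$, the determinant is one, and the quadratic form is
$$Q(\alpha):=\Big(\sum_{i=1}^m\alpha_i\Big)^2+\sum_{i=2}^m\alpha_i^2.$$
In general, distinct roots have inner product at most one, and every root has squared norm at most two. If some column of $A$, say the first, has norm one, then $\|A\alpha\|^2\le Q(\alpha)$ for $\alpha\ge0$. As $|\det A|\ge1$, inequality~\eqref{eq:lower} gives $p(W)\ge\lambda_m$. Otherwise every column has even coordinate sum, so $|\det A|\ge2$. In this case $\|A\alpha\|^2\le Q(\sqrt2\alpha_1,\alpha_2,\ldots,\alpha_m)$, and~\eqref{eq:lower} gives $p(W)\ge\sqrt2\,\lambda_m$. Since $\lambda_m$ is nonincreasing in $m$, the lower bound follows.

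For equality, take $m=\lfloor q/2\rfloor$ pairs $(a_i^+,a_i^-)$, join $a_1^+$ to every other $a_i^+$, and put a self-loop at $a_1^+$. If $q$ is odd, add a node with a self-loop and join it to $a_1^+$. Then $C$ is generated by $e_1,e_1+e_2,\ldots,e_1+e_m$.

For the order of magnitude, note that $(\one^\top\alpha)^2\le Q(\alpha)\le2(\one^\top\alpha)^2$ for $\alpha\ge0$, and that
$$\int_{\alpha\ge0}e^{-(\one^\top\alpha)^2/2}d\alpha=\int_0^\infty\frac{t^{m-1}e^{-t^2/2}}{(m-1)!}\,dt=m^{-m/2}e^{O(m)}$$
by Stirling's formula. Hence $\lambda_m=m^{-m/2}e^{O(m)}$.

\smallskip\noindent
{\em Item 2.} The self-loop is the only odd cycle of $S$, and it cannot be a block because $q$ is even. Thus $m=q/2$. Of the $q$ edges of $S$, exactly $m$ are not blocks, so $C$ is generated by $m$ linearly independent roots.

Choose a vector $c$ having positive inner product with each of them, and whose entries are nonzero with distinct absolute values. After a signed permutation of the coordinates, we have $c_1>\cdots>c_m>0$. Each generating root is then $e_i$, or $e_i\pm e_j$ with $i<j$. Therefore
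$$C\subseteq\{y\mid y_1+\cdots+y_i\ge0\text{ for all }i\le m\}.$$
By Sparre Andersen's theorem~\cite{SA}, a random walk with symmetric, continuously distributed increments stays nonnegative for $m$ steps with probability $4^{-m}\binom{2m}{m}$. This gives the bound. For the line graphon, the generating roots are $e_1-e_2,\ldots,e_{m-1}-e_m$ and $e_m$, and the inclusion is an equality.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have located two boundaries for calculating the limiting probability of a Hamiltonian decomposition. With equal steps, and among classes of skeleton graphs closed under topological minors, polynomial-time evaluation extends from lines to all classes of bounded treewidth, and every other class is \#P-hard. With partitions written in binary, comparison with a fixed positive rational threshold takes polynomial time down to $1/2$ and is \#P-hard below it. We have also found the smallest positive limit for $q$ equal steps.

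Two questions about the encoding of the partition remain open. We do not know whether the hardness in Theorem~\ref{thm:threshold} persists for equal steps, or whether the running time in Theorem~\ref{thm:alg} can be made polynomial in $q$, $b$ and $\log D$.

\begin{thebibliography}{99}\small

\bibitem{BP} M.~Beck and D.~Pixton, \emph{The Ehrhart polynomial of the Birkhoff polytope}, Discrete Comput. Geom. \textbf{30} (2003), 623--637.

\bibitem{B13} M.-A. Belabbas, \emph{Sparse stable systems}, Systems Control Lett. \textbf{62} (2013), 981--987.

\bibitem{B26} M.-A. Belabbas, \emph{Structural stability of systems and cycle covers in random graphs}, arXiv:2610.01607 (2026).

\bibitem{BC} M.-A. Belabbas and X.~Chen, \emph{Geometric characterization of the $H$-property for step-graphons}, IEEE Trans. Automat. Control \textbf{69} (2024), 3849--3864.

\bibitem{BCB21} M.-A. Belabbas, X.~Chen, and T.~Ba\c{s}ar, \emph{On the $H$-property for step-graphons and edge polytopes}, IEEE Control Syst. Lett. \textbf{6} (2021), 1766--1771.

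\bibitem{line} M.-A. Belabbas, X.~Chen, and T.~Ba\c{s}ar, \emph{The $H$-property of line graphons}, arXiv:2201.12985 (2022).

\bibitem{BW} G.~Brightwell and P.~Winkler, \emph{Counting linear extensions}, Order \textbf{8} (1991), 225--242.

\bibitem{BV} M.~Brion and M.~Vergne, \emph{Lattice points in simple polytopes}, J. Amer. Math. Soc. \textbf{10} (1997), 371--392.

\bibitem{C21} X.~Chen, \emph{Sparse linear ensemble systems and structural controllability}, IEEE Trans. Automat. Control \textbf{67} (2022), 3337--3348.

\bibitem{C25} X.~Chen, \emph{Hamiltonicity of step-graphons}, arXiv:2510.02074 (2025).

\bibitem{CMR} B.~Courcelle, J.~A. Makowsky, and U.~Rotics, \emph{Linear time solvable optimization problems on graphs of bounded clique-width}, Theory Comput. Syst. \textbf{33} (2000), 125--150.

\bibitem{CO} B.~Courcelle and S.~Olariu, \emph{Upper bounds to the clique width of graphs}, Discrete Appl. Math. \textbf{101} (2000), 77--114.

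\bibitem{Die} R.~Diestel, \emph{Graph Theory}, 5th ed., Springer, 2017.

\bibitem{DF} M.~Dyer and A.~Frieze, \emph{On the complexity of computing the volume of a polyhedron}, SIAM J. Comput. \textbf{17} (1988), 967--974.

\bibitem{DFK} M.~Dyer, A.~Frieze, and R.~Kannan, \emph{A random polynomial-time algorithm for approximating the volume of convex bodies}, J. ACM \textbf{38} (1991), 1--17.

\bibitem{DGH} M.~Dyer, P.~Gritzmann, and A.~Hufnagel, \emph{On the complexity of computing mixed volumes}, SIAM J. Comput. \textbf{27} (1998), 356--400.

\bibitem{FZ} A.~Fitisone and Y.~Zhou, \emph{Solid angle measure of polyhedral cones}, arXiv:2304.11102 (2023).

\bibitem{GC} W.~Gao and X.~Chen, \emph{On the $H$-property for step-graphons: The residual case}, IFAC-PapersOnLine \textbf{59} (2025), no.~4, 7--12; arXiv:2502.14853.

\bibitem{GHC} W.~Gao, H.~Hu, and X.~Chen, \emph{Convergence rate of $H$-property for step-graphons}, arXiv:2604.05138 (2026).

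\bibitem{Jer} M.~Jerrum, \emph{Two-dimensional monomer-dimer systems are computationally intractable}, J. Stat. Phys. \textbf{48} (1987), 121--134; erratum, \textbf{59} (1990), 1087--1088.

\bibitem{Lee} J.~Lee, \emph{Exact volume computation for Boolean quadric polytopes of series-parallel graphs}, arXiv:2610.00734 (2026).

\bibitem{LS} L.~Lov\'asz and B.~Szegedy, \emph{Limits of dense graph sequences}, J. Combin. Theory Ser. B \textbf{96} (2006), 933--957.

\bibitem{NT} G.~L. Nemhauser and L.~E. Trotter, \emph{Properties of vertex packing and independence system polyhedra}, Math. Program. \textbf{6} (1974), 48--61.

\bibitem{OH} H.~Ohsugi and T.~Hibi, \emph{Normal polytopes arising from finite graphs}, J. Algebra \textbf{207} (1998), 409--426.

\bibitem{OS} S.~Oum and P.~Seymour, \emph{Approximating clique-width and branch-width}, J. Combin. Theory Ser. B \textbf{96} (2006), 514--528.

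\bibitem{Pos} A.~Postnikov, \emph{Permutohedra, associahedra, and beyond}, Int. Math. Res. Not. (2009), 1026--1106.

\bibitem{RS} N.~Robertson and P.~Seymour, \emph{Graph minors. V. Excluding a planar graph}, J. Combin. Theory Ser. B \textbf{41} (1986), 92--114.

\bibitem{Schn} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.

\bibitem{Sch} A.~Schrijver, \emph{Theory of Linear and Integer Programming}, Wiley, 1986.

\bibitem{SA} E.~Sparre Andersen, \emph{On the fluctuations of sums of random variables II}, Math. Scand. \textbf{2} (1954), 195--223.

\bibitem{Vad} S.~Vadhan, \emph{The complexity of counting in sparse, regular, and planar graphs}, SIAM J. Comput. \textbf{31} (2001), 398--427.

\bibitem{Val} L.~Valiant, \emph{The complexity of enumeration and reliability problems}, SIAM J. Comput. \textbf{8} (1979), 410--421.

\end{thebibliography}
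\end{document}
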